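\documentclass{amsart}

\usepackage{bm}
\usepackage{natbib}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\bfx}{\bm{x}}
\newcommand{\bfZ}{\bm{Z}}
\newcommand{\bfone}{\bm{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Res}{Res}

\allowdisplaybreaks[4]
\begin{document}
\title[Higher Order Monotonicity of the Dirichlet $D$-Norm]{Higher Order Monotonicity of the Dirichlet $D$-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $D$-norm generated by a symmetric Dirichlet distribution is known to
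decrease in its parameter. We ask whether the higher derivatives with respect
to this parameter have fixed signs as well. First we prove that the norm of
each vector is a convex function of the parameter, in every dimension. This
order is optimal: in all sufficiently large dimensions the third derivative
takes positive values for some vector. Then we show that the generator
constant is nevertheless completely monotone in every dimension. It is even a
Stieltjes function, with an explicit partial fraction expansion whose
coefficients are nonnegative. As a by-product, the expected costs of successive
complete sets of equally likely coupons form a completely monotone sequence.
\end{abstract}
\maketitle

\section{Introduction}
Let $\bfZ=(Z_1,\dots,Z_d)$, $d\ge2$, be a random vector whose components are
nonnegative and have mean one. The \emph{$D$-norm} with \emph{generator}
$\bfZ$ is
\[
\norm{\bfx}_D=E\left(\max_{1\le i\le d}\abs{x_i}Z_i\right),\qquad \bfx\in\R^d.
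\]
These norms describe the dependence structures of multivariate extremes: the
max-stable distribution functions (df) with standard negative exponential
margins are the functions $\exp(-\norm{\bfx}_D)$, $\bfx\le\bm 0$. The
\emph{generator constant}, or extremal coefficient, $\norm{\bfone}_D$ ranges
from $1$ for completely dependent margins to $d$ for independent ones.

Take independent gamma random variables (rv) $V_1,\dots,V_d$ with shape
$\alpha>0$ and scale one, and put $Z_i=dV_i/(V_1+\dots+V_d)$. This is the
symmetric case of the Dirichlet model of \citet{colta91}.
\citet[Section 4]{afz15} call the resulting norm the \emph{Dirichlet $D$-norm}
and write it as
\begin{equation}\label{eqn:def}
\norm{\bfx}_{D(\alpha)}=\frac1\alpha E\left(\max_{1\le i\le d}\abs{x_i}V_i\right).
\end{equation}
They prove that it decreases in $\alpha$. Its generator constant
$m(\alpha):=\norm{\bfone}_{D(\alpha)}$ has the limits $d$ at zero and $1$ at
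infinity, and they evaluate it in two cases:
\begin{equation}\label{eqn:known}
m(1)=\sum_{k=1}^d\frac1k\quad\text{for all }d,\qquad
m(\alpha)=1+\frac1{\alpha B(\alpha,\frac12)}\quad\text{for }d=2,
\end{equation}
where $B$ is the beta function.

The second function in \eqref{eqn:known} is \emph{completely monotone}, i.e.,
$(-1)^km^{(k)}\ge0$ for all $k\ge 0$. This suggests the question: \emph{up to
which order is the Dirichlet $D$-norm monotone in its parameter?} The answer
differs for the norm and for its generator constant. For the norm, the largest
order that holds in all dimensions is exactly two. The generator constant is
monotone of all orders, because
\[
m(\alpha)=1+\sum_{n=1}^\infty\frac{c_n}{\alpha+n/d}
\]
with explicit coefficients $c_n\ge0$.

The earlier comparison results that we know of concern the first order only.
\citet[Theorem 4.5]{corstro24} extend the monotonicity to asymmetric Dirichlet
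models and to the order of positive quadrant dependence. \citet{letpic18} show
that means of Dirichlet processes decrease in the convex order as the
concentration parameter grows. We will see that convexity in the parameter
fails for general convex test functions, so our proof has to use the structure
of the maximum. A second order result for a different functional of the gamma
distribution is the convexity of its median, due to \citet{bergped08}.
Representations of moments of gamma order statistics are given by
\citet{nada08}, and limit laws for Dirichlet maxima in growing dimension by
\citet{bose08}. We have not found the above expansion in the literature for
$d\ge3$. For $d=2$ it is the classical expansion of the beta function.

Section \ref{sec:shape} provides three monotonicity properties of the
derivatives of the gamma df with respect to its shape. In Section
\ref{sec:convex} we deduce the convexity of the Dirichlet $D$-norm and show
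that the third order fails. The expansion of the generator constant and its
consequences are the subject of Section \ref{sec:constant}, whose proofs are
independent of the preceding ones.

\section{Shape Derivatives of the Gamma Distribution}\label{sec:shape}

Let $F=F_\alpha$ be the gamma df with shape $\alpha>0$, let
$\psi=\Gamma'/\Gamma$, and put
\[
p(t):=\frac{t^\alpha e^{-t}}{\Gamma(\alpha)},\qquad
\sigma(t):=\log t-\psi(\alpha),\qquad t>0.
\]
A dot denotes differentiation with respect to $\log t$, i.e.,
$\dot f(t)=tf'(t)$. Thus $\dot F=p$, $\dot p=(\alpha-t)p$ and
$\partial_\alpha p=\sigma p$. We define
\begin{equation}\label{eqn:abq}
\begin{gathered}
a:=-\frac{\partial_\alpha F}{p},\qquad
q:=-\frac{\partial_\alpha^2F}{p}-\frac{2a}\alpha+\frac2{\alpha^2}
 =\sigma a+\partial_\alpha a-\frac{2a}\alpha+\frac2{\alpha^2},\\
b(t):=\frac1{tp(t)}\int_t^\infty p(s)q(s)\,ds.
\end{gathered}
\end{equation}
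Note that $(ap)^{\displaystyle\cdot}=-\sigma p$. For $j=1,2$ we have
\[
\partial_\alpha^jF(t)=\int_0^t\partial_\alpha^jp(s)\,\frac{ds}s
=-\int_t^\infty\partial_\alpha^jp(s)\,\frac{ds}s.
\]
Hence $\partial_\alpha^jF/p$ is $O(\abs{\log t}^j)$ at zero and
$O(t^{-1}\log^jt)$ at infinity, locally uniformly in $\alpha$. These bounds
justify all differentiations with respect to $\alpha$ under an integral in this
section and the next. They also show that $b(t)\to0$ as $t\to\infty$.
Differentiating $\int_0^\infty(1-F)\,dt=\alpha$ twice and using
$\int_0^\infty p\,dt=\alpha$, we find $\int_0^\infty pq\,dt=0$. Therefore
$tp(t)b(t)$ vanishes both at zero and at infinity.

We begin with a series for $a$. Let $G_j$ be a gamma rv with shape $j\in\N$ and
put
\[
U_j(t):=E\left(\frac1{t+G_j}\right)=\int_0^\infty e^{-ts}(1+s)^{-j}\,ds.
\]
Then $U_{j+1}\le1/j$ and $|\dot U_j|\le U_j$, and Frullani's integral gives
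\begin{equation}\label{eqn:frullani}
U_1(t)+\dots+U_n(t)=E\log(1+G_n/t).
\end{equation}
In particular $U_1(t)\le\log(1+1/t)$.

\begin{lemma}\label{lem:series}
We have $a=\sum_{j=0}^\infty U_{j+1}/(\alpha+j)$.
\end{lemma}

\begin{proof}
Denote the series by $A$. Integration by parts yields
$\dot U_{j+1}-tU_{j+1}=jU_{j+1}-1$, $j\ge0$. Consequently, by
\eqref{eqn:frullani},
\begin{align*}
\dot A+(\alpha-t)A&=\sum_{j=0}^\infty\left(U_{j+1}-\frac1{\alpha+j}\right)\\
&=\lim_{n\to\infty}\bigl(E\log(1+G_n/t)-\psi(\alpha+n)+\psi(\alpha)\bigr)=-\sigma.
\end{align*}
So $Ap$ and $ap$ have the same derivative, and both vanish at zero.
\end{proof}

The series has a probabilistic form. Let $J$ be an $\N$-valued rv, independent
of the $G_j$, with $P(J>j)=\alpha/(\alpha+j)$, $j\ge0$, and put
\[
L:=\frac{G_J}{t+G_J},\qquad \varepsilon:=\frac{\alpha+J-1}{\alpha+J}.
\]
Both lie in $(0,1)$. We have $P(J=j)=\alpha/((\alpha+j-1)(\alpha+j))$ and
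$E(L\mid J=j)=jU_{j+1}$. Lemma \ref{lem:series} and \eqref{eqn:frullani} give
\begin{equation}\label{eqn:uthetav}
u:=\alpha a=E\log(1+G_J/t),\qquad \theta:=-\dot u=E(L),\qquad
v:=\alpha\,\partial_\alpha u=E(\varepsilon L).
\end{equation}
Moreover, $\dot L=-L(1-L)$ and $\ddot L=L(1-L)(1-2L)$. The next three proofs
count sign changes, a standard technique from the theory of total positivity;
see \citet{karlin68}.

\begin{lemma}\label{lem:kappa}
The function $\kappa:=-\dot a/a=\theta/u$ is nondecreasing.
\end{lemma}

\begin{proof}
From $L<-\log(1-L)$ we get $0<\kappa<1$. For $\lambda\in(0,1)$ write
\[
\theta-\lambda u=\sum_{j=0}^\infty\frac\alpha{\alpha+j}(\rho_j-\lambda)U_{j+1},
\qquad \rho_0:=0,\quad \rho_j:=\frac j{\alpha+j-1},\ j\ge1.
\]
If $\alpha>1$, then $\rho_j$ increases to one. If $\alpha\le1$, then
$\rho_j\ge1$ for $j\ge1$. In either case there is an index $j_0$ such that the
coefficients are negative for $j<j_0$ and nonnegative for $j\ge j_0$.

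The ratio $U_{j+1}/U_j$ increases in $t$, since it is the mean of $1/(1+s)$
under the density proportional to $e^{-ts}(1+s)^{-j}$, which decreases
stochastically in $t$. Thus $(\theta-\lambda u)/U_{j_0+1}$ is nondecreasing.
The choice $\lambda=\kappa(t_1)$ now shows $\kappa(t_2)\ge\kappa(t_1)$ for
$t_2>t_1$.
\end{proof}

As $\dot\kappa=\kappa^2-E(L(1-L))/u$, the preceding lemma implies
\begin{equation}\label{eqn:kappa}
E(L(1-L))\le\kappa^2u.
\end{equation}

\begin{lemma}\label{lem:ratio}
The function $b/a^2$ is nondecreasing and bounded below by
$\lambda_0:=\alpha/(1+\alpha)$.
\end{lemma}

\begin{proof}
For $\lambda\ge\lambda_0$ put $W_\lambda(t):=tp(t)(b(t)-\lambda a(t)^2)$. This
function vanishes at zero and at infinity. Using
$\alpha^2\partial_\alpha a=v-u$, we obtain
\[
W_\lambda'=-p\bigl(q+\lambda(a^2+a\dot a-\sigma a)\bigr)=-\frac{pu}{\alpha^2}R_\lambda,
\]
where
\[
R_\lambda:=\alpha(1-\lambda)\sigma-3+\frac{2+v}u+\lambda(u-\theta).
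\]

We claim that $R_\lambda$ is a convex function of $\log t$. We have
\[
u\ddot R_\lambda=(2+v)(\kappa^2+\dot\kappa)+2\kappa\dot v+\ddot v
+2\lambda uE\bigl(L^2(1-L)\bigr)
\]
and
\[
\kappa^2v+2\kappa\dot v+\ddot v
=E\bigl(\varepsilon L(\kappa-1+L)^2\bigr)-E\bigl(\varepsilon L^2(1-L)\bigr).
\]
Since $\dot\kappa\ge0$, it follows that
\begin{equation}\label{eqn:Rconvex}
u\ddot R_\lambda\ge2\kappa^2+E\bigl((2\lambda_0u-\varepsilon)L^2(1-L)\bigr).
\end{equation}
The right side is clearly nonnegative if $2\lambda_0u\ge1$. By
\eqref{eqn:kappa} it is also nonnegative if $u\le2$.

In the remaining case we have $u>2$ and $\lambda_0<1/(2u)$, so that
$\alpha<1/3$. Lemma \ref{lem:series} then yields
\[
2<u\le U_1+\frac{\pi^2}{18}\le\log\left(1+\frac1t\right)+\frac{\pi^2}{18}.
\]
As $2-\pi^2/18>\log4$, we get $t<1/3$ and
$tU_1\le t\log(1+1/t)\le(\log4)/3<1/2$. Hence
\[
tu<\frac12+\frac{\pi^2}{54}<1,\qquad
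\theta\ge E\left(\frac{G_1}{t+G_1}\right)=1-tU_1>\frac12.
\]
On the event $\set{J=1}$ we have $\varepsilon=\lambda_0<2\lambda_0u$. The event
$\set{J\ge2}$ has probability $\lambda_0$, and $E(1-L\mid J=j)=tU_j\le t$ for
$j\ge2$. The expectation in \eqref{eqn:Rconvex} is therefore at least
$-\lambda_0t$, and
\[
\lambda_0t<\frac t{2u}<\frac1{2u^2}<\frac{2\theta^2}{u^2}=2\kappa^2.
\]
This proves the claim.

Next, $R_{\lambda_0}=\lambda_0(\sigma+u-\theta)-3+(2+v)/u$ stays bounded as
$t\to0$, because $u+\log t=E\log(t+G_J)$ does and $0<v<\theta<1$. A convex
function that is bounded near $-\infty$ is nondecreasing. So $W_{\lambda_0}$
first increases and then decreases, and thus $W_{\lambda_0}\ge0$. This is the
asserted lower bound.

For arbitrary $\lambda\ge\lambda_0$ the set $\set{R_\lambda<0}$ is an interval.
To the left of it $W_\lambda$ is nonincreasing and hence nonpositive. On it
$W_\lambda$ increases. To the right of it $W_\lambda$ is nonincreasing and
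hence nonnegative. (If the interval is empty, $W_\lambda=0$.) Thus
$W_\lambda(t_1)>0>W_\lambda(t_2)$ is impossible for $t_1<t_2$. Together with
the lower bound, this shows that $b/a^2$ is nondecreasing.
\end{proof}

\begin{lemma}\label{lem:b}
The function $b$ is nonincreasing.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:ratio}, $b$ is positive and tends to infinity at zero. It
tends to zero at infinity. If it were not monotone, it would take some value
$\lambda>0$ at three points. The function $W(t):=tp(t)(b(t)-\lambda)$ and its
derivative $W'=-p(q+\lambda(1+\alpha-t))$ both vanish at zero and at infinity.
By Rolle's theorem, $W'$ would have four positive zeros and $W''$ five. But
\eqref{eqn:abq} gives
\[
-\frac{tW''}p=-\sigma^2+\psi'(\alpha)+\frac{2\sigma}\alpha
+\frac{2(\alpha-t)}{\alpha^2}+\lambda\bigl((1+\alpha-t)(\alpha-t)-t\bigr).
\]
The third derivative of the right side with respect to $\log t$ has the form
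$ct+8\lambda t^2$, which has at most one positive zero. So $W''$ has at most
four, a contradiction.
\end{proof}

\section{Convexity of the Dirichlet $D$-Norm}\label{sec:convex}

Dimension two can be treated by direct computation. We need the result for the
general case.

\begin{prop}[The bivariate case]\label{prop:bivariate}
For $x,y>0$ the function $\alpha\mapsto\norm{(x,y)}_{D(\alpha)}$ is completely
monotone on $(0,\infty)$, and its second derivative is positive.
\end{prop}

\begin{proof}
Suppose $x\ge y$ and put $\delta:=(x-y)/(x+y)$. The generator is $(1-Y,1+Y)$,
where $Y$ has the density $(1-s^2)^{\alpha-1}/B(\alpha,\frac12)$ on $(-1,1)$.
The norm is thus $x+(x+y)E\max(Y-\delta,0)$. If $\delta>0$, we write
$s-\delta=s(1-\delta/s)$ and integrate by parts to get
\begin{equation}\label{eqn:bivariate}
\norm{(x,y)}_{D(\alpha)}
=x+\frac{x-y}{2\alpha B(\alpha,\frac12)}\int_\delta^1(1-s^2)^\alpha\,\frac{ds}{s^2}.
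\end{equation}
As functions of $\alpha$, this integral and
\[
\frac1{\alpha B(\alpha,\frac12)}=\frac1\pi\int_0^1s^{\alpha-1/2}(1-s)^{-1/2}\,ds
\]
are Laplace transforms of nonzero measures on $(0,\infty)$. So is their
product, and the assertion follows. If $\delta=0$, use \eqref{eqn:known} in
place of \eqref{eqn:bivariate}.
\end{proof}

\begin{theorem}[Arbitrary dimension]\label{thm:convex}
For every $d\ge2$ and $\bfx\in\R^d$ the function
$g(\alpha):=\norm{\bfx}_{D(\alpha)}$ is convex on $(0,\infty)$. If at least two
components of $\bfx$ are nonzero, then $g''>0$.
\end{theorem}

\begin{proof}
By \eqref{eqn:def} zero components can be deleted, and $g$ is constant if at
most one component remains. We may therefore assume that all $x_i$ are
positive. An index $i$ attached to a function indicates evaluation at $t/x_i$.
The function $h(\alpha):=\alpha g(\alpha)$ has the two representations
\[
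h(\alpha)=\int_0^\infty\Bigl(1-\prod_iF_i\Bigr)dt
=\sum_i\int_0^\infty p_i\prod_{k\ne i}F_k\,dt.
\]
We compute $h'$ and $h''$ from the first and take $h$ from the second. With
$\Pi_{ij}:=\prod_{k\ne i,j}F_k$ this gives
\begin{align*}
\alpha g''&=h''-\frac{2h'}\alpha+\frac{2h}{\alpha^2}\\
&=\sum_i\int_0^\infty p_iq_i\prod_{k\ne i}F_k\,dt
-2\sum_{i<j}\int_0^\infty a_ia_jp_ip_j\Pi_{ij}\,dt.
\end{align*}
The function $-tp_ib_i$ is a primitive of $p_iq_i$ that vanishes at both ends.
Integration by parts yields
\begin{equation}\label{eqn:pairs}
\alpha g''(\alpha)=\sum_{i<j}\int_0^\infty\Phi_{ij}\,p_ip_j\,\Pi_{ij}\,dt,
\qquad \Phi_{ij}:=b_i+b_j-2a_ia_j.
\end{equation}
Applied in dimension two, this formula and Proposition \ref{prop:bivariate}
show that
\begin{equation}\label{eqn:pairpositive}
\int_0^\infty\Phi_{ij}\,p_ip_j\,dt>0.
\end{equation}

Put $\beta:=b/a^2$ and $r:=a_i/a_j$, so that
$\Phi_{ij}/(a_ia_j)=\beta_ir+\beta_j/r-2$. The derivative of this function with
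respect to $\log t$ is
\[
\dot\beta_i\,r+\frac{\dot\beta_j}r+\frac{(b_i-b_j)(\kappa_j-\kappa_i)}{a_ia_j}.
\]
The first two terms are nonnegative by Lemma \ref{lem:ratio}, and the third by
Lemmas \ref{lem:kappa} and \ref{lem:b}. In view of \eqref{eqn:pairpositive},
there are two possibilities. If $\Phi_{ij}\ge0$ everywhere, the corresponding
term in \eqref{eqn:pairs} is positive. Otherwise there is $t_0\in(0,\infty)$
such that $\Phi_{ij}\le0$ on $(0,t_0)$ and $\Phi_{ij}\ge0$ on $(t_0,\infty)$.
Since $\Pi_{ij}$ is positive and nondecreasing, we then have
\[
\int_0^\infty\Phi_{ij}\,p_ip_j\,\Pi_{ij}\,dt
\ge\Pi_{ij}(t_0)\int_0^\infty\Phi_{ij}\,p_ip_j\,dt>0.\qedhere
\]
\end{proof}

The maximum in Theorem \ref{thm:convex} cannot be replaced by an arbitrary
convex function of the generator. For $d=3$ we have
\[
E\bigl(-\min(Z_1,Z_2,Z_3)\bigr)=-\frac1\alpha\int_0^\infty(1-F_\alpha(t))^3\,dt.
\]
This is negative, and it is $O(\alpha^2)$ as $\alpha\to0$, because
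$1-F_\alpha(t)\le2\alpha\int_t^\infty(1+1/s)e^{-s}\,ds$ for $\alpha\le1$. Such
a function is not convex. Nor can the order in the theorem be raised.

\begin{prop}[Large dimension]\label{prop:third}
There is $d_0$ such that for each $d\ge d_0$ we can find $\bfx\in\R^d$ and
$\alpha>0$ with $\partial_\alpha^3\norm{\bfx}_{D(\alpha)}>0$.
\end{prop}

\begin{proof}
As zero components can be appended, it suffices to find one such dimension. If
there were none, all third order forward differences of all functions
$\alpha\mapsto\norm{\bfx}_{D(\alpha)}$ would be nonpositive. This property is
preserved by rescaling the argument and by pointwise limits.

Fix $c>0$ and take $\bfx=(1,c/\log d,\dots,c/\log d)$. The maximum of $d-1$
independent gamma rv with fixed shape, divided by $\log d$, converges to one in
$L_1$. Hence $\norm{\bfx}_{D(\alpha)}\to\alpha^{-1}E\max(V_1,c)$ as
$d\to\infty$. Now put $\alpha=cs$ and let $c\to\infty$. By the law of large
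numbers the limit is $f(s)=\max(1,1/s)$. But
\[
f(\tfrac65)-3f(1)+3f(\tfrac45)-f(\tfrac35)=\tfrac1{12}>0.\qedhere
\]
\end{proof}

\section{A Partial Fraction Expansion of the Generator Constant}\label{sec:constant}

A \emph{Stieltjes function} has the form $c+\int(\alpha+s)^{-1}\mu(ds)$ with
$c\ge0$ and a measure $\mu$ on $[0,\infty)$. Such a function is completely
monotone, and its product with $\alpha$ is a \emph{complete Bernstein function};
see \citet{ssv12}. Holomorphic continuation is a well-established way to
identify Stieltjes functions related to the gamma function, as in
\citet{berg04}. In our case the main task is to determine the signs of the
residues.

We use the following facts from \citet[Sections 8.2, 8.6, 8.7, 8.11]{nist10}.
Tricomi's function
\[
\gamma^*(\alpha,z):=e^{-z}\sum_{k=0}^\infty\frac{z^k}{\Gamma(\alpha+k+1)}
\]
is entire in both variables, and $F_\alpha(z)=z^\alpha\gamma^*(\alpha,z)$
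extends the gamma df to complex arguments. We have
$F_\alpha'(z)=z^{\alpha-1}e^{-z}/\Gamma(\alpha)$ and, locally uniformly in
$\alpha$,
\begin{equation}\label{eqn:asymptotic}
1-F_\alpha(z)=\frac{z^{\alpha-1}e^{-z}}{\Gamma(\alpha)}\bigl(1+O(1/z)\bigr),
\qquad \abs z\to\infty,\ \abs{\arg z}\le\pi.
\end{equation}
If $\nu>0$ and $G$ is a gamma rv with shape $\nu+1$, then
\begin{equation}\label{eqn:negative}
1-F_{-\nu}(z)=\frac{z^{-\nu}e^{-z}}{\Gamma(-\nu)}E\left(\frac1{z+G}\right),
\qquad\abs{\arg z}<\pi.
\end{equation}
By $[z^k]f(z)$ we denote the $k$-th Taylor coefficient of $f$ at zero.

\begin{theorem}[Arbitrary dimension]\label{thm:stieltjes}
For every $d\ge2$ and $\alpha>0$ we have
\[
m(\alpha)=1+\sum_{n=1}^\infty\frac{c_n}{\alpha+n/d},\qquad
c_n:=\frac1n\,[z^{n-1}]\,\gamma^*\left(-\frac nd,z\right)^d.
\]
Here $c_n=0$ if $d$ divides $n$, and $0<c_n<\lceil n/d\rceil/n$ otherwise. In
particular, $m$ is a Stieltjes function, and
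$\alpha\mapsto E(\max_{1\le i\le d}V_i)$ is a complete Bernstein function.
\end{theorem}

Each $c_n$ is a finite sum. For instance, $c_1=\Gamma(1-1/d)^{-d}$, and
$c_2=\frac d{d-2}\Gamma(1-2/d)^{-d}$ for $d\ge3$. In general the terms of this
sum have both signs. To obtain the sign of $c_n$, we integrate along a curve
that serves as a complex quantile function of $F_{-n/d}$.

\begin{lemma}\label{lem:sign}
We have $c_n=0$ if $d$ divides $n$, and $0<c_n<\lceil n/d\rceil/n$ otherwise.
\end{lemma}

\begin{proof}
Put $\nu:=n/d$ and $F:=F_{-\nu}$. The power $F^d=z^{-n}\gamma^*(-\nu,z)^d$ is
single-valued, holomorphic for $z\ne0$ and real on the real axis, and
$nc_n=\Res_{z=0}F^d$. If $\nu\in\N$, then $F=1$ and $c_n=0$. Suppose from now on
that $\nu\notin\N$, and consider $F$ for $0\le\arg z\le\pi$.

On the negative axis we have $F(te^{i\pi})=e^{-i\pi\nu}\varphi(t)$, where
$\varphi$ is real, $\Gamma(-\nu)\varphi'(t)=t^{-\nu-1}e^t$, and
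$\Gamma(-\nu)\varphi(t)\sim-t^{-\nu}/\nu$ as $t\to0$. So $F$ has exactly one
zero $-t_0$ on this axis and takes no other real value there. The derivative
$F'$ has no zeros. Let $z(r)$ be the local solution of $F(z(r))=r$ with
$z(0)=-t_0$. The reflection formula for the gamma function yields
\[
\Im z'(0)=-\Gamma(-\nu)\sin(\pi\nu)\,t_0^{\nu+1}e^{-t_0}
=\frac{\pi t_0^{\nu+1}e^{-t_0}}{\Gamma(1+\nu)}>0.
\]
Let $(0,r^*)$ be the maximal interval to which $z(r)$ can be continued within
the open upper half-plane. In this half-plane $E(1/(z+G))$ has negative
imaginary part. Thus $F\ne1$ there by \eqref{eqn:negative}, and $r^*\le1$.

Since $1-F$ is real along the curve, \eqref{eqn:negative} shows that
\[
\Im z+\nu\arg z-\arg E\left(\frac1{z+G}\right)
\]
is a constant integer multiple of $\pi$ on it. Here the last argument is taken
in $(-\pi,0)$. Letting $r\to0$, we see that the constant is at most
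$(\nu+1)\pi$ and hence at most $\lceil\nu\rceil\pi$. Consequently,
\begin{equation}\label{eqn:strip}
0<\Im z(r)<\lceil\nu\rceil\pi,\qquad 0<r<r^*.
\end{equation}

The curve has no finite limit point $z^*$ as $r\to r^*$. Indeed, $z^*\ne0$
because $\abs F\to\infty$ at zero, and $z^*$ is not negative because
$F(z^*)=r^*>0$. At any other point, $z(r)$ would agree for $r$ near $r^*$ with
the local inverse of $F$ at $z^*$. If $z^*>0$, this inverse is real for real
$r$, contrary to \eqref{eqn:strip}. If $\Im z^*>0$, it extends the curve,
contrary to maximality. Therefore $\Re z(r)$ tends to $+\infty$ or to
$-\infty$. As $F$ is bounded on the curve, \eqref{eqn:asymptotic} excludes
$-\infty$. It then also gives $r^*=1$.

For $s$ close to one, consider the path that runs vertically from $\Re z(s)>0$
to $z(s)$ and then back along the curve to $-t_0$. Together with its mirror
image it winds once around the origin. Thus $\pi\Res_{z=0}F^d$ is the imaginary
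part of the integral of $F^d-1$ along this path. The vertical segment
contributes $o(1)$ as $s\to1$, by \eqref{eqn:asymptotic} and \eqref{eqn:strip}.
The curve contributes
\[
\int_0^s(1-r^d)\Im z'(r)\,dr=(1-s^d)\Im z(s)+d\int_0^sr^{d-1}\Im z(r)\,dr.
\]
We arrive at
\[
nc_n=\frac d\pi\int_0^1r^{d-1}\Im z(r)\,dr,
\]
and \eqref{eqn:strip} completes the proof.
\end{proof}

\begin{lemma}\label{lem:continuation}
The function $m$ has a meromorphic extension to the complex plane. Its only
possible poles are simple poles at $-n/d$, $n\in\N$, with residues $c_n$. On
the circles $\abs\alpha=(k+\frac12)/d$, $k\in\N$, it is bounded by a polynomial
in $\abs\alpha$.
\end{lemma}

\begin{proof}
The formula
\[
m(\alpha)=\frac1\alpha\int_0^\infty z\,(F_\alpha^d)'(z)\,dz
=\frac d{\Gamma(\alpha+1)}\int_0^\infty z^{d\alpha}\gamma^*(\alpha,z)^{d-1}e^{-z}\,dz
\]
defines a holomorphic function for $\Re\alpha>-1/d$. Let $C_R$ be the contour
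that runs from $+\infty$ to $R>0$ with $\arg z=0$, once around the circle
$\abs z=R$, and back to $+\infty$ with $\arg z=2\pi$. The integral
\[
H(\alpha):=\int_{C_R}z\,(F_\alpha^d)'(z)\,dz
=\frac d{\Gamma(\alpha)}\int_{C_R}z^\alpha e^{-z}F_\alpha(z)^{d-1}\,dz
\]
is entire in $\alpha$ and independent of $R$. Letting $R\to0$ for
$\Re\alpha>0$ gives
\begin{equation}\label{eqn:hankel}
H(\alpha)=\left(e^{2\pi id\alpha}-1\right)\alpha\,m(\alpha).
\end{equation}
This provides the extension and locates its possible poles. At $\alpha=-n/d$
the two rays cancel, so that
\[
H(-n/d)=2\pi i\Res_{z=0}z\,(F_{-n/d}^d)'=-2\pi i\Res_{z=0}F_{-n/d}^d=-2\pi i\,nc_n.
\]
By \eqref{eqn:hankel} the residue of $m$ at $-n/d$ is $c_n$.

To bound $H$, put
$I_R(\alpha):=\abs{\Gamma(\alpha)}^{-1}\int_{C_R}\abs{z^\alpha e^{-z}}\abs{dz}$
for $R\ge1$. Along $C_R$ the function $F_\alpha$ starts at one and has total
variation at most $I_R(\alpha)$. Hence
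\[
\abs{H(\alpha)}\le d\,(1+I_R(\alpha))^d.
\]
With $R=1$ we obtain $\abs{H(\alpha)}\le\exp(O(\abs\alpha\log\abs\alpha))$ as
$\abs\alpha\to\infty$. For $\alpha=-\nu\le-1$ we choose $R=\nu$ and get from
Stirling's formula
\[
I_\nu(-\nu)\le\frac{\Gamma(1+\nu)}\pi\,\nu^{-\nu}\left(2\pi\nu e^\nu+2\right)=O(\nu^{3/2}).
\]
So $H$ grows at most polynomially on the real half-line $(-\infty,1]$.

For $\Re\alpha>0$, the Dirichlet density on the unit simplex $\Delta$ gives
\[
m(\alpha)=d\,K(\alpha)\int_\Delta\frac{\max_iw_i}{w_1\cdots w_d}
\left(d^dw_1\cdots w_d\right)^\alpha\,\mathrm dw_1\cdots\mathrm dw_{d-1},
\]
where $K(\alpha):=d^{-d\alpha}\Gamma(d\alpha)/\Gamma(\alpha)^d$. On the line
$\Re\alpha=1$ we infer
$\abs{m(\alpha)}\le m(1)\abs{K(\alpha)}/K(1)=O(\abs\alpha^{(d-1)/2})$, again by
Stirling's formula.

For a suitable $N\in\N$, the function $H(\alpha)/(\alpha+i)^N$ is therefore
bounded on the boundary of the quadrant $\set{\Re\alpha\le1,\ \Im\alpha\ge0}$,
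and it is $O(\exp(\abs\alpha^{3/2}))$ inside. By the Phragm\'en--Lindel\"of
theorem, a holomorphic function with these two properties is bounded on the
quadrant; see \citet[Section 5.61]{titch39}. For $\Re\alpha\ge1$ the bound
$\abs{m(\alpha)}\le m(1)\abs{K(\alpha)}/K(1)$ remains valid, because
$d^dw_1\cdots w_d\le1$ on $\Delta$. Thus $H$ grows at most polynomially in the
closed upper half-plane. On the given circles $\abs{e^{2\pi id\alpha}-1}$ is
bounded away from zero. The last assertion now follows from \eqref{eqn:hankel}
and $m(\bar\alpha)=\overline{m(\alpha)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stieltjes}]
By Lemma \ref{lem:sign} we have $0\le c_n\le1$. The series
\[
S(\alpha):=\sum_{n=1}^\infty c_n\left(\frac dn-\frac1{\alpha+n/d}\right)
=\sum_{n=1}^\infty\frac{dc_n}n\,\frac\alpha{\alpha+n/d}
\]
therefore defines a meromorphic function that grows at most polynomially on the
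circles of Lemma \ref{lem:continuation}. By that lemma $m+S$ is entire, and by
Cauchy's estimates it is a polynomial. As $\alpha\to+\infty$, $m(\alpha)$ stays
bounded and $S(\alpha)=o(\alpha)$. So $m+S$ is constant, and $S$ is bounded on
$(0,\infty)$. Monotone convergence yields $\sum_nc_n/n<\infty$. Hence
$m(\alpha)-\sum_nc_n/(\alpha+n/d)$ is constant, and this constant is
$\lim_{\alpha\to\infty}m(\alpha)=1$.
\end{proof}

The Stieltjes property does not extend to arbitrary vectors, even for $d=2$. If
$x>y>0$, then by \eqref{eqn:bivariate} the function
$\alpha(\norm{(x,y)}_{D(\alpha)}-x)$ is positive and vanishes at zero and at
infinity. So $\alpha\norm{(x,y)}_{D(\alpha)}$ is not concave.

Theorem \ref{thm:stieltjes} turns the value $m(1)$ in \eqref{eqn:known} into a
bound for every parameter.

\begin{cor}
The function $1/(m-1)$ is concave. With $h_d:=\sum_{k=2}^d1/k$ we have
\[
m(\alpha)\le1+\frac{(d-1)h_d}{(1-\alpha)h_d+\alpha(d-1)},\qquad 0<\alpha\le1,
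\]
and the reverse inequality holds for $\alpha\ge1$.
\end{cor}

\begin{proof}
The Cauchy--Schwarz inequality, applied to the series for $f:=m-1$, gives
$2(f')^2\le ff''$, i.e., $(1/f)''\le0$. Now compare $1/f$ with the straight
line through its values $1/(d-1)$ at zero and $1/h_d$ at one.
\end{proof}

Integer parameters have a combinatorial meaning. Coupons are drawn
independently and uniformly from $d$ types, and $e_k$ denotes the expected
number of draws until each type has appeared $k$ times, with $e_0=0$.
\citet{newshep60} showed that $e_k=d\int_0^\infty(1-F_k(t)^d)\,dt$, that is,
$e_k=dk\,m(k)$. Exact formulas for this waiting time are given by
\citet{myerswilf03}, and \citet{long26} studies its variance and the case of
growing $k$. We obtain the following description of the cost of one more set.

\begin{cor}
For $d\ge2$ and $k=0,1,2,\dots$ we have
\[
e_{k+1}-e_k=d+\int_0^1s^k\,(1-s)\sum_{n=1}^\infty nc_n\,s^{n/d-1}\,ds.
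\]
In particular, the sequence $e_{k+1}-e_k$ decreases strictly to $d$, and its
iterated differences alternate in sign.
\end{cor}

\begin{proof}
Theorem \ref{thm:stieltjes} yields
\[
e_{k+1}-e_k=d+\sum_{n=1}^\infty\frac{nc_n}{(k+n/d)(k+1+n/d)}.
\]
Each term is a beta integral. The coefficients are nonnegative and $c_1>0$,
which implies the assertions.
\end{proof}

Propositions \ref{prop:bivariate} and \ref{prop:third} show that there is a
largest dimension in which the Dirichlet $D$-norm of every vector is completely
monotone in $\alpha$. We have not determined this dimension. Beyond it, the
norm is still decreasing and convex in $\alpha$, and its generator constant is
still monotone of all orders.

\begin{thebibliography}{99}

\bibitem[Aulbach et~al.(2015)]{afz15}
Aulbach, S., Falk, M. and Zott, M. (2015). The space of $D$-norms revisited.
\emph{Extremes} \textbf{18}, 85--97. arXiv:1403.6016.

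\bibitem[Berg(2004)]{berg04}
Berg, C. (2004). Integral representation of some functions related to the Gamma
function. \emph{Mediterr. J. Math.} \textbf{1}, 433--439.

\bibitem[Berg and Pedersen(2008)]{bergped08}
Berg, C. and Pedersen, H.~L. (2008). Convexity of the median in the gamma
distribution. \emph{Ark. Mat.} \textbf{46}, 1--6.

\bibitem[Bose et~al.(2008)]{bose08}
Bose, A., Dasgupta, A. and Maulik, K. (2008). Maxima of Dirichlet and
triangular arrays of gamma variables. arXiv:0803.3518.

\bibitem[Coles and Tawn(1991)]{colta91}
Coles, S.~G. and Tawn, J.~A. (1991). Modelling extreme multivariate events.
\emph{J. Roy. Statist. Soc. Ser. B} \textbf{53}, 377--392.

\bibitem[Corradini and Strokorb(2024)]{corstro24}
Corradini, M. and Strokorb, K. (2024). Stochastic ordering in multivariate
extremes. \emph{Extremes} \textbf{27}. arXiv:2209.02039.

\bibitem[Karlin(1968)]{karlin68}
Karlin, S. (1968). \emph{Total Positivity}, Vol.~I. Stanford University Press.

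\bibitem[Letac and Piccioni(2018)]{letpic18}
Letac, G. and Piccioni, M. (2018). Dirichlet curves, convex order and Cauchy
distribution. \emph{Bernoulli} \textbf{24}, 1--29.

\bibitem[Long(2026)]{long26}
Long, C.~D. (2026). Terminal defects, growing multiplicity, and variance
extremality in the double Dixie cup problem. arXiv:2604.25108.

\bibitem[Myers and Wilf(2003)]{myerswilf03}
Myers, A.~N. and Wilf, H.~S. (2003). Some new aspects of the coupon collector's
problem. \emph{SIAM J. Discrete Math.} \textbf{17}, 1--17.

\bibitem[Nadarajah(2008)]{nada08}
Nadarajah, S. (2008). Explicit expressions for moments of gamma order
statistics. \emph{Bull. Braz. Math. Soc.} \textbf{39}, 45--60.

\bibitem[Newman and Shepp(1960)]{newshep60}
Newman, D.~J. and Shepp, L. (1960). The double Dixie cup problem.
\emph{Amer. Math. Monthly} \textbf{67}, 58--61.

\bibitem[Olver et~al.(2010)]{nist10}
Olver, F.~W.~J., Lozier, D.~W., Boisvert, R.~F. and Clark, C.~W., eds. (2010).
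\emph{NIST Handbook of Mathematical Functions}. Cambridge University Press.

\bibitem[Schilling et~al.(2012)]{ssv12}
Schilling, R.~L., Song, R. and Vondra\v{c}ek, Z. (2012). \emph{Bernstein
Functions: Theory and Applications}, 2nd ed. De Gruyter, Berlin.

\bibitem[Titchmarsh(1939)]{titch39}
Titchmarsh, E.~C. (1939). \emph{The Theory of Functions}, 2nd ed. Oxford
University Press.

\end{thebibliography}
\end{document}
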